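\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\R{\mathbb R}
\def\E{\mathbf E}
\def\U{\mathcal U}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Which Data Compressors Yield Valid Rank Tests?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko and Schmidhuber test homogeneity by compressing the string of sample labels, read in the order of the pooled observations. They prove that an ideal compressor detects every alternative. We determine how far ``ideal'' can be weakened when the sample sizes are in a fixed ratio.

Universality on stationary ergodic sources is not enough: we construct a stationary universal measure whose test has power tending to zero against every alternative. Consider instead the universal codes with $|\phi(xy)|\le|\phi(x)|+|\phi(y)|+f(|xy|)$, where $f\ge1$ is nondecreasing and $f(t)/t$ is nonincreasing. All of them detect every discrete alternative if and only if $f(t)=o(t)$, every smooth alternative if and only if $f(t)=o(t/\log t)$, and every alternative if and only if $\sum f(t)/t^2<\infty$. For $f(t)\sim ct/\log t$ the boundary among smooth alternatives lies at Jensen--Shannon divergence $c\ln(3/2)$. The summability condition is also exact for the test of component independence.
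\end{abstract}

\section{Introduction}
This work concerns two nonparametric problems. In homogeneity testing one has to decide whether two independent samples have the same distribution. In component independence testing one has to decide whether the coordinates of a random vector are independent. Ryabko and Schmidhuber \cite{rs} treat both with a data compressor. They sort the two samples together, record which sample each element came from, and reject if the resulting binary string compresses well. Independence is reduced to homogeneity by permuting the components in half of the data.

They prove that the test is valid against all alternatives, meaning that the Type~II error vanishes, if the compressor attains Kolmogorov complexity. No computable compressor does so. The usual substitute is a \emph{universal} code, one that attains the entropy rate of every stationary ergodic source. In the earlier compression tests of Ryabko and Astola \cite{ra}, universality is all that is needed. The string of labels is not stationary, however, and \cite{rs} only conjectures validity for certain real codes, such as the one based on the measure $R$ of \cite{r88}.

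We ask which properties of a code guarantee a valid test. We first show that good asymptotic behaviour on stationary sources guarantees nothing. Any prefix-free code can be modified so that its output eventually stays unchanged on almost every realization of every stationary ergodic source, while its test misses every alternative. The homogeneity test also misses every alternative for a certain universal code that, like the one based on $R$, comes from a Bayesian mixture of stationary measures.

A sufficient additional property is that compressing two words together should not cost much more than compressing them separately. Let $f(t)$ bound the excess for words of total length $t$, with $f$ as in the abstract. Our main result, Theorem~\ref{th:main}, gives the exact conditions under which \emph{all} such universal codes yield valid tests, for sample sizes in a fixed ratio:
\begin{center}
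\begin{tabular}{ll}
alternatives & necessary and sufficient condition\\ \hline
discrete & $f(t)=o(t)$\\
smooth (e.g.\ two normal laws) & $f(t)=o(t/\log t)$\\
all & $\sum_t f(t)/t^2<\infty$
\end{tabular}
\end{center}
Kolmogorov complexity has excess $O(\log t)$, and so do the normal compressors of Cilibrasi and Vit\'anyi \cite[Lemma~3.5]{cv}. Thus every universal normal compressor gives a valid test. An excess of $t/(\log t)^{1.01}$ is still harmless, whereas an excess of $t/\log t$ can hide a small shift of a normal distribution at all large sample sizes.

The last condition in the table is the one under which de Bruijn and Erd\H{o}s \cite{be} extended Fekete's lemma on subadditive sequences. F\"uredi and Ruzsa \cite{fr} showed that it is necessary there, and we borrow their potential function. For rank tests the main additional task is to construct a code that is optimal on all stationary ergodic sources and yet must pay the excess at every scale on a string of labels. The closest negative result on universal codes known to us is due to V'yugin \cite{vy}. He shows that they can miss the entropy rate on an individual sequence whose randomness deficiency, relative to a specially built ergodic source, grows arbitrarily slowly. Our examples concern typical outcomes of i.i.d.\ sampling. Their codes are built for the purpose, and we claim nothing about the particular codes named in the conjecture of \cite{rs}.

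\section{Homogeneity testing}
Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_k$ be independent i.i.d.\ samples with distributions $F_X$ and $F_Y$. An \emph{alternative} is a pair $F_X\ne F_Y$. Observations in $\R^d$ are first mapped to $\R$ by a fixed measurable injection $\tau$, such as the digit interleaving of \cite{rs}, so we take $d=1$. Put $n=m+k$. The ratio $\lambda=k/n\in(0,1)$ is fixed, and $n\to\infty$ through the values that it allows.

Sort the pooled sample, breaking ties at random, and write 0 for each $X$ and 1 for each $Y$. Call the resulting word $A$. A \emph{code} is an injection $\phi:B^*\to B^*$, where $B=\{0,1\}$. The test $G_\phi$ of \cite{rs}, at a fixed level $\alpha\in(0,1)$, rejects if
$$
|\phi(A)|\le\log\Big(\alpha\binom nk\Big)=nh(\lambda)-O(\log n).
$$
Here $\log$ is to base 2 and $h$ is the binary entropy. By counting, the Type~I error is at most $2\alpha$, and at most $\alpha$ for prefix-free codes. Only the power is at issue.

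Subwords always consist of consecutive letters. We write $s(x)$ for the number of ones in $x$, $\bar x=s(x)/|x|$, and $\beta_\theta(x)=\theta^{s(x)}(1-\theta)^{|x|-s(x)}$. The term $o_P(n)$ denotes a quantity whose ratio to $n$ tends to zero in probability. ``With high probability'' means with probability tending to one.

\begin{definition}[universal codes with slack]
A code $\phi$ is \emph{universal} if $|\phi(x)|=O(|x|+1)$ and, for every stationary ergodic binary source $\mu$, the ratio $|\phi(x_1\dots x_n)|/n$ tends almost surely to the entropy rate $h_\mu$. A \emph{slack} is a nondecreasing function $f:[1,\infty)\to[1,\infty)$ such that $\epsilon(t):=f(t)/t$ is nonincreasing. The class $\U_f$ consists of the universal codes with
$$
|\phi(xy)|\le|\phi(x)|+|\phi(y)|+f(|xy|)\quad\text{for all nonempty }x,y.
$$
\end{definition}
No code goes below $h_\mu$ asymptotically, almost surely \cite[Section~II.1]{sh}, so only the upper bound has to be checked. A universal code may lengthen some words by a constant factor, and our examples do.

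Let $F=(1-\lambda)F_X+\lambda F_Y$. Replace each observation $z$ by $U=F((-\infty,z))+\xi F(\{z\})$, with a fresh $\xi$ uniform on $[0,1]$. Sorting by $U$ is the same as sorting with random tie-breaking, and $z=F^{-1}(U)$ almost surely. There is a function $p:[0,1]\to[0,1]$, the \emph{profile}, such that $U$ has density $p/\lambda$ in the second sample and $(1-p)/(1-\lambda)$ in the first. Put
$$
\bar h=\int_0^1h(p(u))\,du,\qquad D=h(\lambda)-\bar h .
$$
The number $D\le1$ is the Jensen--Shannon divergence with weights $1-\lambda$ and $\lambda$. For an alternative, $p$ is not almost everywhere constant, so $D>0$.

\begin{definition}[classes of alternatives]
An alternative is \emph{discrete} if $F$ is carried by a countable set. It is \emph{smooth} if, after finitely many points are removed, $(0,1)$ splits into intervals on each of which $p$ is continuously differentiable with $p'\neq0$.
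\end{definition}
For example, any two different normal distributions on $\R$ form a smooth alternative.

The idea behind the results is the following. The word $A$ looks like a Bernoulli sequence whose bias drifts along $p$, and the best possible saving is $D$ bits per letter. Universality commits a code only on stretches of length $L$ so short that the drift is invisible. Gluing these stretches together may cost $\epsilon(2L)+\epsilon(4L)+\dots+\epsilon(n)$ per letter. One can take $L$ almost proportional to $n$ for discrete alternatives, and $L\approx n^{2/3}$ for smooth ones. In general $L$ may have to grow arbitrarily slowly.

We shall use the \emph{free model}, in which $n$ points $U$ are drawn uniformly and each independently receives the letter 1 with probability $p(U)$. Conditioning on exactly $k$ ones gives the true model, and this condition has probability at least $1/(n+1)$. Hence \emph{an event of probability $o(1/n)$ in the free model has probability $o(1)$ in the true one}. We write $U_{(a)}$ for the $a$th smallest point and $p_a=p(U_{(a)})$. In both models $\max_a|U_{(a)}-a/n|$ is of order $n^{-1/2}$ in probability.

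The first lemma is a version of the usual converse coding theorem.

\begin{lemma}\label{l:ent}
If $q_n\ge0$ and $\sum_{x\in B^n}q_n(x)\le2^{o(n)}$, then $-\log q_n(A)\ge n\bar h-o_P(n)$. In particular, $|\phi(A)|\ge n\bar h-o_P(n)$ for every code $\phi$.
\end{lemma}
\begin{proof}
In the free model let $Q$ be the conditional law of $A$ given the points, and fix $\eta>0$. The variable $-\log Q(A)$ is a sum of $n$ i.i.d.\ nonnegative terms with mean $\bar h$. It is therefore below $n(\bar h-\eta)$ with exponentially small probability. Also $\E[q_n(A)/Q(A)]\le2^{o(n)}$, so $q_n(A)>2^{\eta n}Q(A)$ with exponentially small probability. Both bounds pass to the true model. For a code take $q_n(x)=2^{-|\phi(x)|}$, whose sum is at most $n+2$.
\end{proof}

For an interval $\Delta\subset[0,1)$, let $A_\Delta$ be the subword formed by the points in $\Delta$. Since the observations are independent,
\begin{equation}\label{eq:var}
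\E\big(|A_\Delta|-n|\Delta|\big)^2+\E\Big(s(A_\Delta)-n\int_\Delta p\Big)^2\le Cn|\Delta|
\quad\text{if }n|\Delta|\ge1 .
\end{equation}
A dyadic interval of \emph{level} $j$ has length $2^{-j}$, and $\Delta_j(u)$ is the one that contains $u$. Given levels $J=J_n$, put $L=n2^{-J}$. Let $d_n(u)$ be the total variation distance between $A_{\Delta_J(u)}$ and a word of Poisson$(L)$ length with i.i.d.\ letters of mean $p(u)$. Call $J$ \emph{fine} if $J\to\infty$, $L\to\infty$ and $\int d_n(u)\,du\to0$.

\begin{lemma}\label{l:fine}
Let $J\to\infty$ and $L\to\infty$. Then $J$ is fine in each of the following cases: the alternative is discrete; it is smooth and $L\asymp n^{2/3}/\log n$; it is arbitrary and $L$ grows slowly enough.
\end{lemma}
\begin{proof}
A binomial law with success probability $\theta$ is within distance $\theta$ of the Poisson law with the same mean \cite{bh}. So, at a cost of $O(2^{-J})$, the zeros and ones in $\Delta_J(u)$ may be replaced by independent Poisson processes of intensities $n(1-p)$ and $np$. The distance between two Poisson processes is at most the $L^2$ distance between the square roots of their intensities. With $g=(\sqrt{1-p},\sqrt p)$ this gives
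\begin{equation}\label{eq:hell}
d_n(u)\le C2^{-J}+\Big(n\int_{\Delta_J(u)}\|g(u')-g(u)\|^2du'\Big)^{1/2}.
\end{equation}
In the discrete case $g$ is constant near almost every $u$. In the smooth case $g$ is differentiable at almost every $u$, where the bracket is $O(L^3/n^2)=o(1)$. In general the bracket, integrated over $u$, equals $L\omega(J)$, where $\omega(j)\to0$ by Lebesgue's differentiation theorem.
\end{proof}

\begin{proposition}[upper bound]\label{p:up}
If $\phi\in\U_f$ and $J$ is fine, then
$$
|\phi(A)|\le n\bar h+n\sum_{j=1}^J\epsilon(n2^{-j})+o_P(n).
$$
\end{proposition}
\begin{proof}
Bisect $[0,1)$ repeatedly. With $f(0):=0$ we get
$$
|\phi(A)|\le\sum_{\Delta\text{ of level }J}|\phi(A_\Delta)|+\sum_{j<J}\ \sum_{\Delta\text{ of level }j}f(|A_\Delta|).
$$
For $\Delta$ of level $j$ and $t=n2^{-j}$,
$$
f(|A_\Delta|)\le|A_\Delta|\,\epsilon(t/2)+f(1)\,t\,\mathbf 1\{|A_\Delta|<t/2\}.
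$$
The first terms add up to $n\epsilon(t/2)$ on each level. By \eqref{eq:var} and Chebyshev's inequality each second term has mean $O(1)$, so together they have mean $O(2^J)=o(n)$.

The sum over level $J$ equals $n\int L^{-1}|\phi(A_{\Delta_J(u)})|\,du$. By fineness, and by universality on Bernoulli sources, the integrand tends to $h(p(u))$ in probability, jointly in $u$ and the sample. It is bounded in $L^2$, by \eqref{eq:var} and the bound $|\phi(x)|=O(|x|+1)$. So it converges in $L^1$, and the sum is $n\bar h+o_P(n)$.
\end{proof}

For the negative results we need a set of words that contains strings of labels but that stationary sources avoid. Let $x$ have length $\ell$, and let $\nu_x(w)$ be the number of occurrences of $w$ in $x$ divided by $\ell$. Define the \emph{memory} and the \emph{drift} of $x$ by
\begin{align*}
M(x)&=\sum_{j\ge1}2^{-j}\max_{w\in B^j}|\nu_x(w)-\beta_{\bar x}(w)|,\\
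W(x)&=\frac1\ell\max\sum_y\Big(\big|s(y)-\bar x|y|\big|-\sqrt{|y|}\log\ell\Big).
\end{align*}
The last maximum is over families of disjoint subwords $y$ of $x$, including the empty family. The memory is a form of the empirical distributional distance used in \cite{rr}. Fix a function $\gamma\ge0$ with $\gamma(\ell)\to0$, and put
$$
S=\{x:\ W(x)>0\ \text{ and }\ M(x)\le3W(x)+\gamma(|x|)\}.
$$
One may take $\gamma=0$ everywhere except in Proposition~\ref{p:rough}. Ergodic averages can converge arbitrarily slowly, so no threshold on the drift alone would do. This is why the drift is compared with the memory.

\begin{lemma}\label{l:avoid}
For every stationary ergodic source, almost surely $x_1\dots x_\ell\notin S$ for all large $\ell$.
\end{lemma}
\begin{proof}
Let $\theta$ be the mean of the source and $x=x_1\dots x_\ell$. Suppose the source is i.i.d. By Hoeffding's inequality and the Borel--Cantelli lemma, eventually every subword $y$, including $x$ itself, satisfies $|s(y)-\theta|y||\le\frac12\sqrt{|y|}\log\ell$. Then $W(x)=0$.

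Otherwise $M(x)$ has a positive limit by the ergodic theorem, and it suffices to show that $W(x)\to0$. Fix $K$ and let $b_a=|K^{-1}(x_a+\dots+x_{a+K-1})-\theta|$. Every subword satisfies $|s(y)-\theta|y||\le\sum_{a\in y}b_a+K$. So once $\log\ell\ge K$,
$$
W(x)\le\ell^{-1}\sum_{a\le\ell}b_a+|\bar x-\theta|\to\E b_1 .
$$
Finally, $\E b_1\to0$ as $K\to\infty$.
\end{proof}

For a prefix-free code $\psi$, let $\psi'(x)$ be $\psi(x)$ followed by $2|x|$ zeros if $x\in S$, and $\psi(x)$ otherwise. This code is also prefix-free.

\begin{proposition}[stationary behaviour guarantees nothing]\label{p:pad}
For every stationary ergodic source, almost surely $\psi'(x_1\dots x_\ell)=\psi(x_1\dots x_\ell)$ for all large $\ell$. Under every alternative, $A\in S$ with high probability, so the power of $G_{\psi'}$ tends to zero.
\end{proposition}
\begin{proof}
The first claim is Lemma~\ref{l:avoid}. For the second put $V=\int|p-\lambda|>0$. Taking the words $A_\Delta$ of one fixed level as the family, \eqref{eq:var} gives $W(A)\ge\sum_\Delta|\int_\Delta(p-\lambda)|-o_P(1)$. This sum tends to $V$ as the level grows, so $W(A)\ge V-o_P(1)$.

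Now take a fine $J$. Repeat the last paragraph of the proof of Proposition~\ref{p:up}, with the number of occurrences of $w$ in place of the code length. At most $|w|2^J=o(n)$ occurrences cross a boundary, so $\nu_A(w)\to\int\beta_{p(u)}(w)\,du$ in probability. Since $|\beta_\theta(w)-\beta_\lambda(w)|\le|w||\theta-\lambda|$ and $\sum j2^{-j}=2$, we get $M(A)\le2V+o_P(1)$.
\end{proof}

The code $\psi'$ inspects the whole word before deciding how to encode it. The next example shows that the same failure occurs for arithmetic coding with a stationary model.

\begin{proposition}[a stationary universal measure without power]\label{p:rho}
There is a countable mixture $\rho$ of stationary finite-state sources with the following properties. A prefix-free code of lengths $\lceil-\log\rho(x)\rceil+O(\log|x|)$ is universal. Under every alternative,
$$
-\log\rho(A)\ge n\big(h(\lambda)+\kappa/2\big)-o_P(n),\qquad\kappa:=\int(p-\lambda)^2>0,
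$$
so the power of the test based on this code tends to zero.
\end{proposition}
\begin{proof}
The measure $R$ of \cite{r88} is positive on all words, and for every stationary ergodic $\mu$ it satisfies $-K^{-1}\E_\mu\log R(x_1\dots x_K)\to h_\mu$. For $K\ge2$ and $x\in B^K$, let $e(x)$ be $R(x)$ divided by the average of $R$ over the words of $B^K$ with $s(x)$ ones. Then $\beta_\theta e$ is a probability distribution on $B^K$ for every $\theta$. For rational $\theta\in(0,1)$ put
$$
\Gamma(x)=\frac1K\sum_{a\ne b}(x_a-\theta)(x_b-\theta),\qquad
q_{K,\theta}(x)=Z^{-1}\beta_\theta(x)e(x)2^{-\Gamma(x)},
$$
where $Z$ normalizes. The function $\Gamma$ depends on $x$ only through $s(x)$, has mean zero under $\beta_\theta$, and lies between $-1$ and $K(\bar x-\theta)^2$. Hence $1\le Z\le2$, the first inequality being Jensen's.

Concatenate independent blocks with law $q_{K,\theta}$, and shift the result by a uniform phase in $\{0,\dots,K-1\}$. This is a stationary source $\rho_{K,\theta}$. Let $\rho$ be the mixture of these sources with weights proportional to $2^{-K^5}w_\theta$, where $w_\theta>0$ and $\sum w_\theta=1$.

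\emph{Universality.} Bound the average over phases from below by the geometric mean. Up to a constant depending on $K$ and $\theta$, the value $\rho(x)$ is then at least the $K$th root of the product of $q_{K,\theta}$ over all subwords of $x$ of length $K$. In particular $-\log\rho(x)=O(|x|+1)$. By the ergodic theorem, $\mu$-almost surely,
$$
\limsup_n-\tfrac1n\log\rho(x_1\dots x_n)\le-\tfrac1K\E_\mu\log q_{K,\theta}.
$$
Let KL denote the binary relative entropy. Since $e(x)\ge\binom K{s(x)}R(x)$,
$$
q_{K,\theta}(x)\ge\frac{R(x)}{2(K+1)}\,2^{-K\,\mathrm{KL}(\bar x\|\theta)-K(\bar x-\theta)^2}.
$$
Let $K\to\infty$, and then let $\theta$ tend to the mean of $\mu$. The upper limit is at most $h_\mu$.

\emph{Power.} The sources with $K>n^{1/4}$ have total weight $O(2^{-n^{5/4}})$ and can be ignored. All estimates below are uniform in $K\le n^{1/4}$, in $\theta$ and in the phase. Let $y$ run over the complete blocks of $A$, and let $A'$ be their concatenation. Given the phase, the probability of $A$ is at most
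\begin{equation}\label{eq:three}
\beta_\theta(A')\cdot\prod_ye(y)\cdot2^{-\sum_y\Gamma(y)} .
\end{equation}
As $A'$ omits fewer than $2K$ letters, the first factor is at most $2^{-nh(\lambda)+o(n)}$.

Fix $\eta>0$. Choose a step function $\tilde p$ with values in $(0,1)$ such that
$$
\int|p-\tilde p|\le\eta,\qquad-\int\big(p\log\tilde p+(1-p)\log(1-\tilde p)\big)\le\bar h+\eta .
$$
We have $\tilde p(U_{(a)})=\tilde p(a/n)$ for all but $o_P(n)$ indices $a$. For a block $y$ starting at position $a$, put $\tilde p_y=\tilde p(a/n)$. Only $O(n^{1/4})$ letters lie in blocks that straddle a step.

The product $\prod_y\beta_{\tilde p_y}(y)e(y)$, completed by fair bits for the omitted letters, is a distribution on $B^n$. Apply Lemma~\ref{l:ent} to the sum of these distributions over $K$ and the phase. It shows that the product is at most $2^{-n\bar h+o_P(n)}$. By the law of large numbers, $\prod_y\beta_{\tilde p_y}(y)\ge2^{-n(\bar h+\eta)-o_P(n)}$. So the second factor in \eqref{eq:three} is at most $2^{\eta n+o_P(n)}$.

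For the third factor put $T=\sum_ys(y)(s(y)-1)/(K-1)$. Then
$$
\sum_y\Gamma(y)=\Big(1-\frac1K\Big)\big(T-2\theta s(A')+\theta^2|A'|\big)\ge\Big(1-\frac1K\Big)\big(T-n\lambda^2-o(n)\big).
$$
In the free model, given the points, $T$ is a sum of at most $n/K$ independent terms in $[0,K]$. It falls $\eta n$ below its conditional mean with probability at most $\exp(-2\eta^2n^{3/4})$. This bound survives the union over $K$ and the phase, and passes to the true model. The conditional mean is $\sum_y(K-1)^{-1}\sum_{a\ne b\in y}p_ap_b$. Replacing each $p_a$ by $\tilde p(a/n)$ changes it by at most $2\eta n+o_P(n)$, and turns it into $n\int\tilde p^2+o(n)$. Thus $T\ge n\int p^2-5\eta n-o_P(n)$. For small $\eta$ we obtain $\sum_y\Gamma(y)\ge n(\kappa-5\eta)/2-o_P(n)$. Let $\eta\to0$.
\end{proof}

We now construct the code in $\U_f$ that gives the lower bounds. Fix a prefix-free universal code $\psi$. A \emph{tree} for $x$ is a binary tree with root $x$ in which every inner node is a word split into two nonempty children. Encode a leaf $y$ as $0\psi'(y)$. Encode an inner node $y$ as a 1, followed by the encodings of its children and then by $\lfloor f(|y|)\rfloor-1$ zeros. Let $\phi_f(x)$ be a shortest encoding of a tree for $x$.

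This code is prefix-free and has slack $f$. Since $|\phi_f(x)|\le|\psi'(x)|+1$, it is universal by Lemma~\ref{l:avoid}. So $\phi_f\in\U_f$. The concatenation of the words $\psi(y)$ over the leaves determines $x$, so Lemma~\ref{l:ent} applies to it. As there are more leaves than inner nodes, the tree chosen for $A$ satisfies
\begin{equation}\label{eq:tree}
|\phi_f(A)|\ge n\bar h+2\sum_{\text{leaves }y\in S}|y|+\sum_{\text{inner }y}f(|y|)-o_P(n).
\end{equation}
Say that $S$ \emph{captures $A$ above scale $L=L_n\le n$} if the largest total length of disjoint subwords of $A$ that are longer than $L$ and not in $S$ is $o_P(n)$.

\begin{lemma}\label{l:tree}
If $S$ captures $A$ above scale $L$, then
$$
|\phi_f(A)|\ge n\bar h+n\min\{2,\Lambda\}-o_P(n),\qquad\Lambda=\int_L^n\frac{f(t)}{t^2}\,dt .
$$
If $f(t)\sim ct/\log t$ with $c>0$, and $L=n^{2/3}\log n$, then $\Lambda$ may be replaced by $c\ln(3/2)$.
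\end{lemma}
\begin{proof}
Following \cite[Claim~7]{fr}, put $\Phi(t)=t\int_L^{\max(t,L)}f(u)u^{-2}du$. For $t=a+b$,
\begin{equation}\label{eq:pot}
\Phi(t)-\Phi(a)-\Phi(b)\le f(t)\Big(a\int_a^t\frac{du}{u^2}+b\int_b^t\frac{du}{u^2}\Big)=f(t).
\end{equation}
Summed over the inner nodes, the left side telescopes to $\Phi(n)-\sum_{\text{leaves}}\Phi(|y|)$. This is at least $\Lambda$ times the number of letters in leaves of length at most $L$. All but $o_P(n)$ of the other letters lie in leaves that belong to $S$. The first claim now follows from \eqref{eq:tree}.

Let $f(t)\sim ct/\log t$. The left side of \eqref{eq:pot} vanishes for $t\le L$. For $t>L$, the child of length $a$ contributes $a\int_{\max(a,L)}^t\epsilon(u)\,du/u$. If $a\ge t/\log^2t$, this is at most $(1+o(1))f(t)\frac at\ln\frac ta$. Otherwise it is $O(a\ln\ln t)=o(f(t))$. So \eqref{eq:pot} holds with $(\ln2+o(1))f(t)$ on the right, uniformly in $t$. It remains to note that $\Lambda/\ln2\to c\ln(3/2)$.
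\end{proof}

To show that $S$ captures $A$ we need control of its subwords. For a subword $x$ of length $\ell$, let $\bar p$ be the average of $p_a$ over its positions, and let $v(x)$ be the average of $|p_a-\bar p|$. Call $x$ \emph{regular} if
$$
M(x)\le2v(x)+\frac{\log\ell}{\sqrt\ell}\quad\text{and}\quad
\Big|s(y)-\sum_{a\in y}p_a\Big|\le\sqrt{|y|}\log\ell\ \text{ for all subwords $y$ of $x$}.
$$
If a regular $x$ is cut into at most $b$ pieces $y$, the definition of $W$ gives
\begin{equation}\label{eq:W}
W(x)\ge\frac1\ell\sum_y\Big|\sum_{a\in y}(p_a-\bar p)\Big|-3\sqrt{b/\ell}\,\log\ell .
\end{equation}

\begin{lemma}\label{l:reg}
If $L\to\infty$, then irregular subwords of length at least $L$ cover $o_P(n)$ letters of $A$.
\end{lemma}
\begin{proof}
Work in the free model, given the points, with $x$ at fixed positions. For $w\in B^j$, the mean of $\nu_x(w)$ is within $j(v(x)+1/\ell)$ of $\beta_{\bar p}(w)$. Put $\delta=\log\ell/(10\sqrt\ell)$. By the bounded differences inequality, the following bounds hold except with probability $\exp(-\Omega(\log^2\ell))$: $|\bar x-\bar p|\le\delta$, and $\nu_x(w)$ is within $|w|\delta$ of its mean for all $w$ with $|w|\le\log\ell$. They give $M(x)\le2v(x)+4\delta+4/\ell$. Hoeffding's inequality handles the second condition. So $x$ is irregular with probability at most $\ell^{-10}$ when $\ell$ is large.

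An irregular subword of length at least $n^{1/3}$ therefore exists with probability at most $n^{-4/3}$. The number of letters covered by irregular subwords of lengths in $[L,n^{1/3})$ has mean at most $n\sum_{\ell\ge L}\ell^{-9}=o(n)$. Changing one letter changes this number by $O(n^{1/3})$, so it exceeds $\eta n$ with probability $\exp(-\Omega(n^{1/3}))$ for each $\eta>0$. Both bounds pass to the true model.
\end{proof}

\begin{proposition}[smooth alternatives]\label{p:smooth}
Under every smooth alternative, $S$ captures $A$ above scale $L=n^{2/3}\log n$.
\end{proposition}
\begin{proof}
Let $p$ have $b$ intervals of monotonicity, and fix $\eta>0$. Choose a closed interval inside each so that their union $G$ has measure greater than $1-\eta$. On $G$ we have $|p'|\ge c_0>0$. With high probability at most $2\eta n$ points lie outside $G$, and $U_{(a')}-U_{(a)}\ge(a'-a)/(2n)$ whenever $a'-a\ge n^{0.6}$.

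Disjoint subwords with fewer than half of their points in $G$ then have total length at most $4\eta n$. By Lemma~\ref{l:reg}, it is enough to show that every other regular subword $x$ of length $\ell>L$ lies in $S$.

Such a word has $\ell'\ge\ell/(2b)$ consecutive points in one interval of $G$. Pairing positions at distance $\lfloor\ell'/2\rfloor$ gives $\ell v(x)\ge c_0\lfloor\ell'/2\rfloor^2/(2n)$. Thus $v(x)\ge c_1\ell/n$, where $c_1>0$ does not depend on $n$ or $x$. Since $\ell>L$, the ratio of $v(x)$ to $\ell^{-1/2}\log\ell$ tends to infinity uniformly. Cut $x$ into at most $2b$ pieces on each of which $p_a-\bar p$ does not change sign. By \eqref{eq:W}, $W(x)\ge(1-o(1))v(x)>0$, while $M(x)\le(2+o(1))v(x)$. So $x\in S$.
\end{proof}

\begin{proposition}[an alternative that drifts at every scale]\label{p:rough}
Suppose $\sum f(t)/t^2=\infty$. There are a function $\gamma$, sample sizes $n_i\to\infty$, and an alternative with $F_Y$ uniform on $[0,1)$ and $F_X$ of density between $1/2$ and $3/2$, such that $|\phi_f(A)|\ge2n-o_P(n)$ along $n=n_i$.
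\end{proposition}
\begin{proof}
Put $J_0=1$ and $n_0=0$. Given $J_{i-1}$ and $n_{i-1}$, choose an allowed sample size $L_i>\max\{n_{i-1},4^{J_{i-1}},16^{i+4}\}$. Then choose $J_i>J_{i-1}$ so large that $n_i=L_i2^{J_i}$ satisfies $\int_{100L_i}^{n_i}f(t)t^{-2}dt\ge2$. Let $\sigma_j(z)=\pm1$ according to the $j$th binary digit of $z$. Give $F_X$ the density $1+\chi$, where
$$
\chi=\sigma_1\sum_{j\ge2}c_j\sigma_j,\qquad c_j=\sum_{i:\,J_i\ge j}(n_i2^{-j})^{-1/4}.
$$
The terms with a given $i$ contribute at most $7L_i^{-1/4}\le7\cdot2^{-i-4}$ to $\sum c_j$. Hence $|\chi|\le1/2$ and $\sum_{j>J_{i-1}}c_j\le2^{-i}$. Put
$$
\gamma(\ell)=2^{2-i}+7\ell^{-1/4}\log\ell\quad\text{for }L_i\le\ell<L_{i+1},
$$
and $\gamma=0$ below $L_1$. By Lemma~\ref{l:tree} it suffices to show that $S$ captures $A$ above scale $100L_i$ along $n=n_i$. In the rest of this proof, dyadic intervals and the words $A_\Delta$ refer to the observations themselves rather than to the points $U$.

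\emph{Memory.} The value of the profile at an observation $z$ is $P(\chi(z))$, where
$$
P(\chi)=\frac{\lambda}{\lambda+(1-\lambda)(1+\chi)}.
$$
On $[-\frac12,\frac12]$ we have $\frac49\lambda(1-\lambda)\le|P'|\le1$. So $P(\chi(z))$ is within $2^{-i}$ of a step function with $b=2^{J_{i-1}}\le\sqrt{L_i}$ steps. Let $x$ be a regular subword of length $\ell\ge L_i$, and cut it at these steps. By \eqref{eq:W},
$$
v(x)\le W(x)+2^{1-i}+3\ell^{-1/4}\log\ell .
$$
Since $\ell\le n_i<L_{i+1}$, it follows that $M(x)\le2W(x)+\gamma(\ell)$.

\emph{Drift.} Put $t_j=n2^{-j}$. Call an interval $\Delta$ of level $j\le J_i$ \emph{typical} if the numbers of zeros and of ones in $A_\Delta$ are both within $t_j^{0.6}$ of their means. By Chebyshev's inequality this fails with probability $O(t_j^{-0.2})$. For large $i$, a typical interval holds between $t_j/3$ and $2t_j$ letters.

Call a letter \emph{safe} if, for every $j\le J_i$, all intervals of level $j$ within distance $10\cdot2^{-j}$ of its observation are typical. By the Cauchy--Schwarz inequality, the expected number of unsafe letters is
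$$
\sum_{j\le J_i}2^j\cdot O(t_j^{-0.1})\cdot O(t_j)=O(nL_i^{-0.1})=o(n).
$$

Let $x$ be a subword of length $\ell>100L_i$ that contains a safe letter. Consider the segment spanned by its observations. Let $j\ge1$ be the least level at which this segment contains a dyadic interval $\Delta$. The segment has length at most $4\cdot2^{-j}$. So it is covered by at most five typical intervals of level $j'=\min\{j,J_i\}$, and $\ell\le10t_{j'}$. As $t_{J_i}=L_i$, we conclude that $j<J_i$ and $\ell\le10t_j$.

Both halves of $\Delta$ are typical. The averages of $\chi$ on them differ by exactly $2c_{j+1}\ge t_j^{-1/4}$. The frequency of ones in each half is within $O(t_j^{-0.4})$ of the value of $P$ at the corresponding average. So the two frequencies differ by $\Omega(t_j^{-1/4})$, and the word $y$ of one of the halves satisfies $|s(y)-\bar x|y||=\Omega(t_j^{3/4})$. For large $i$ this exceeds $\sqrt{|y|}\log\ell$, because $|y|\le\ell\le10t_j$ and $t_j\ge L_i$. Hence $W(x)>0$.

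Thus a subword longer than $100L_i$ that is not in $S$ either is irregular or consists of unsafe letters. Such subwords cover $o_P(n)$ letters, by Lemma~\ref{l:reg} and the estimate above.
\end{proof}

Together, these propositions give the main result.

\begin{theorem}\label{th:main}
Fix the ratio $k/n$, the level $\alpha$ and a slack $f$. The test $G_\phi$ is valid for every $\phi\in\U_f$
\begin{itemize}
\item[(i)] against all discrete alternatives if and only if $f(t)=o(t)$;
\item[(ii)] against all smooth alternatives if and only if $f(t)=o(t/\log t)$;
\item[(iii)] against all alternatives if and only if $\sum_tf(t)/t^2<\infty$.
\end{itemize}
When the condition holds, $|\phi(A)|/n\to h(\lambda)-D$ in probability, and no code does better. When it fails, some prefix-free code in $\U_f$ has power tending to zero against an alternative of the class, along a sequence of sample sizes.

If $f(t)\sim ct/\log t$ with $c>0$, then every $\phi\in\U_f$ gives a test valid against the smooth alternatives with $D>c\ln(3/2)$. For one $\phi\in\U_f$, the power tends to zero against every smooth alternative with $D<c\ln(3/2)$.
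\end{theorem}
\begin{proof}
\emph{Sufficiency.} By Lemma~\ref{l:ent} and Proposition~\ref{p:up}, it is enough to find a fine $J$ for which $\Sigma:=\sum_{j=1}^J\epsilon(n2^{-j})\to0$. Use Lemma~\ref{l:fine}. In case (i) let $J\to\infty$ so slowly that $J\le\frac12\log n$ and $J\epsilon(\sqrt n)\to0$. In case (ii) take $L\asymp n^{2/3}/\log n$, so that $\Sigma\le J\epsilon(L)\to0$. In case (iii) we have $\sum_j\epsilon(2^j)<\infty$, so $\Sigma\le\sum_{j\ge0}\epsilon(2^jL)\to0$ whenever $L\to\infty$.

\emph{Necessity.} We use $\phi_f$. In case (i), suppose $\epsilon\ge c>0$. The root of the tree is either an inner node or a leaf, and it lies in $S$ with high probability by Proposition~\ref{p:pad}. So \eqref{eq:tree} gives $|\phi_f(A)|\ge n(\bar h+\min\{2,c\})-o_P(n)$. The test therefore misses every alternative with $D<c$, for instance two close Bernoulli laws.

In case (ii), there is $c>0$ such that $\epsilon(n)\ge c/\log n$ along a sequence of allowed sizes. For $L=n^{2/3}\log n$ we have $\Lambda\ge\epsilon(n)\ln(n/L)$, which is bounded away from zero along that sequence. By Proposition~\ref{p:smooth} and Lemma~\ref{l:tree}, the test misses all smooth alternatives with sufficiently small $D$, for instance two close normal laws. Case (iii) is Proposition~\ref{p:rough}.

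\emph{The constant.} Let $f(t)\sim ct/\log t$ and $L\asymp n^{2/3}/\log n$. Then $J\sim\frac13\log n$ and $\Sigma\sim\sum_{j\le J}c/(\log n-j)\to c\ln(3/2)$, so Proposition~\ref{p:up} gives the positive statement. The negative one follows from Proposition~\ref{p:smooth} and the second part of Lemma~\ref{l:tree}.
\end{proof}

\begin{remark}
Any prefix-free universal code $\psi$ can be repaired. Carry out the tree construction with $f=1$ and with $\psi$ in place of $\psi'$. This amounts to choosing the best division of the input into separately compressed pieces, which takes $O(n^2)$ calls to $\psi$. The resulting code has slack 1, so its test is valid against all alternatives.
\end{remark}

\section{Component independence testing}
Let $Z_1,\dots,Z_n$ be i.i.d.\ with distribution $F_Z$, where $n=2m$ and each $Z_i$ has components $Z_i^1,\dots,Z_i^r$. An alternative is now a distribution that differs from the product of its marginals. The test $I_\phi$ of \cite{rs} takes $X_i=Z_i$ and $Y_i^j=Z^j_{m+\pi_j(i)}$ for $i\le m$, where $\pi_1,\dots,\pi_r$ are independent uniform permutations. It then applies $G_\phi$.

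Under an alternative the $Y_i$ are in general dependent, so the previous section does not apply directly. Define the points $U$ and the profile from $\lambda=1/2$, $F_X=F_Z$, and $F_Y$ equal to the product of the marginals.

\begin{lemma}\label{l:ind}
In this model \eqref{eq:var} holds, and a fine $J$ exists.
\end{lemma}
\begin{proof}
Call $Y_i$ degenerate if $\pi_1(i),\dots,\pi_r(i)$ are not all different. The number of fixed points of a uniform permutation has second moment at most 2, so the number of degenerate points has bounded second moment. Replace them by fresh draws from $F_Y$. This changes each count by $O(1)$ in mean square, and it changes $O(1)$ of the $2^J$ words $A_\Delta$ on average. So it suffices to treat the modified sample.

Condition on the permutations. Each $Y_i$ now has law $F_Y$. Call two points neighbours if they use a common observation. Each point has at most $r^2$ neighbours and is independent of the family of all remaining points. This gives \eqref{eq:var}.

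We use the Chen--Stein bound of \cite[Theorem~2]{agg}. Suppose that each indicator $\zeta_a$ of a finite family is independent of the indicators outside a set $N_a\ni a$. Then the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means, where
$$
b_1=\sum_a\sum_{a'\in N_a}\E\zeta_a\,\E\zeta_{a'},\qquad b_2=\sum_a\sum_{a'\in N_a\setminus\{a\}}\E\zeta_a\zeta_{a'} .
$$
Divide an interval $\Delta$ of level $J$ into small cells. Apply the bound to the indicators that a given point falls into a given cell, and let the cells shrink. We find that $A_\Delta$ is within $4(b_1+b_2)$ of the word formed by Poisson processes of intensities $n(1-p)$ and $np$ on $\Delta$. Here $b_1=O(L^2/n)$. The average of $b_2$ over the $n/L$ intervals is at most
$$
r^2L\,\max\mathbf P\big(|U-U'|\le L/n\big),
$$
where $U,U'$ correspond to neighbours $Y_i,Y_{i'}$. Their joint law depends only on the pattern of shared observations. So the maximum is over finitely many laws, which do not depend on $n$.

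We claim that $U\neq U'$ almost surely. Equality forces $Y_i=Y_{i'}$. The $j$th components of these two points come from different observations, so almost surely they can agree only at an atom of the $j$th marginal. Then $Y_i$ is an atom of $F_Y$, and the independent tie-breaking variables separate $U$ from $U'$. This proves the claim.

Consequently both errors tend to zero if $L\to\infty$ slowly enough. The comparison of Poisson processes in \eqref{eq:hell} completes the proof.
\end{proof}

\begin{theorem}
Let $f$ be a slack, and let $n\to\infty$ through even values.
\begin{itemize}
\item[(i)] If $\sum f(t)/t^2<\infty$, then $I_\phi$ is valid against all alternatives, for every $\phi\in\U_f$, every number of components and every $\tau$.
\item[(ii)] If $\sum f(t)/t^2=\infty$, there are $\phi\in\U_f$ and an alternative with two components in $[0,1)$ such that, with digit interleaving, the power of $I_\phi$ tends to zero along a sequence of sample sizes.
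\item[(iii)] For the code $\psi'$ of Proposition~\ref{p:pad}, the power of $I_{\psi'}$ tends to zero against every alternative.
\end{itemize}
\end{theorem}
\begin{proof}
The proofs of Propositions~\ref{p:up} and~\ref{p:pad} use the model only through \eqref{eq:var} and a fine $J$. So (i) and (iii) follow from Lemma~\ref{l:ind}.

For (ii), take $\phi_f$, $n_i$ and $\chi$ from Proposition~\ref{p:rough} with $\lambda=1/2$. Let $Z^1\in\{0,\frac12\}$ and $Z^2\in[0,1)$ be such that $z=Z^1+Z^2/2$ has density $1+\chi$. Interleaving the digits, starting with $Z^1$, orders the observations as $z$ does. The function $\chi$ is the product of $\sigma_1$ and a mean-zero function of $Z^2$. So both marginals are uniform, and under their product $z$ is uniform. Thus $(F_X,F_Y)$ is the alternative of Proposition~\ref{p:rough}.

It remains to compare the permuted sample $Y$ with an i.i.d.\ sample from $F_Y$. Both are independent of $X$. In both, the second components are i.i.d.\ uniform, and the number $T$ of nonzero first components is binomial with parameters $m$ and $\frac12$. In both, given $T$ and the second components, the first components are arranged uniformly at random.

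In the i.i.d.\ sample, $T$ is independent of the second components. In the permuted sample it is, conditionally on them, a sum of $m$ independent Bernoulli variables with means in $[\frac14,\frac34]$. So each of its values has conditional probability $O(m^{-1/2})$. For every fixed $b$, the likelihood ratio of the permuted sample to the i.i.d.\ one is therefore bounded on $\{|T-m/2|\le b\sqrt m\}$. The complement of this event has probability at most $1/(4b^2)$. Hence events whose probability vanishes under i.i.d.\ sampling also have vanishing probability under permutation. By Proposition~\ref{p:rough}, rejection along $n_i$ is such an event.
\end{proof}

\end{document}
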